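# Cover times from a prescribed start via directional compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time algorithm that approximates, within a constant factor, the expected time for a random walk on a weighted graph to visit every vertex from a prescribed starting vertex. The best previous factor was $O(\log n)$. The algorithm compresses the hitting-time quasi-metric to a cover whose centers form a directed line, and solves two linear programs on that line. It also gives a factor of $O(\log n)$ for every irreducible Markov chain, reversible or not.

&nbsp;

How long does a random walk take to visit every vertex of a graph? On an unweighted graph this is easy to estimate by simulation, and Aldous and Fill asked whether a good estimate can be found deterministically. When the walk begins at the *worst* vertex, Ding, Lee and Peres (2012) obtained a constant-factor approximation. Their estimate depends only on commute times, which form a metric.

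When the starting vertex is *prescribed*, the problem changes. Even on an unweighted $n$-vertex graph, the choice of start can alter the cover time by a factor of order $n^{3/2}/\sqrt{\log n}$ (Feige and Rabinovich, 2003). The cause is asymmetry: reaching $y$ from $x$ may be quick while returning is very slow, and commute times do not record which direction is the slow one. Feige and Rabinovich took up this problem in 1996. The best reduction to the worst-start problem loses a factor of $\log n$ (Chlamtac and Feige, 2005), and to our knowledge it has remained open whether a constant factor is attainable.

Expected hitting times form a *quasi-metric*, that is, a distance that obeys the triangle inequality but need not be symmetric. Gottlieb and Ozeri (2019) study classification in such spaces. They show that symmetrizing a quasi-metric can destroy the structure one needs. Instead they keep the two directions apart, compress the space to a cover, and use a margin that may be large in only one direction. Our treatment of hitting times is similar in outline. We do not need their bounds on the size of a cover. What we need is a cover in which every pair of centers has such a one-sided margin.

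**Our contribution.** We show that the state space of any irreducible chain has a cover whose centers form a directed line, on which moving backward is much slower than moving forward (Section 2.1). We then show that the cover time from the prescribed start is governed by two packing linear programs on the centers (Section 2.2).

This turns any $\alpha$-approximation for the worst start into an $O(\alpha)$-approximation for a prescribed start, without assuming reversibility. The result is a constant factor for all weighted graphs and a factor of $O(\log n)$ for all irreducible chains (Section 3). Finally, we record why symmetrized distances alone cannot solve the problem (Section 4).

**Related work.** For the worst start, the bound of Matthews (1988) gives a factor of $O(\log n)$ for every irreducible chain. For graphs, Kahn, Kim, Lovász and Vu (2000) improved this to $O((\log\log n)^2)$, and Ding, Lee and Peres (2012) to $O(1)$.

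For a prescribed start, Feige and Rabinovich (2003) gave a factor of $O(\log^4 n)$ for reversible chains. The closest work to ours is that of Chlamtac and Feige (2005). They showed that, for reversible chains, an $\alpha$-approximation for the worst start gives an $O(\alpha\log n)$-approximation for a prescribed start. With the theorem of Ding, Lee and Peres this is $O(\log n)$. Feige and Zeitouni (2009) note the extra logarithm and give an approximation scheme for trees. We know of no published polynomial-time polylogarithmic approximation for a prescribed start in non-reversible chains. Exact computation is #P-hard (Aghazadeh, 2026).

Several of our tools have precedents. Ordering the states by the asymmetry of hitting times goes back to Coppersmith, Tetali and Winkler (1993) for reversible chains. Ordering the states and combining local cover times along the order is the strategy of Feige and Rabinovich. Repeatedly walking to the first unvisited element of a list is as in Matthews' proof. Our use of second moments and potentials follows the capacity method of Benjamini, Pemantle and Peres (1995), and our centers are selected as in the Vitali covering lemma. The new ingredients are the choice of radii, the two programs, and the bound on returns to a center in Lemma 12.

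## 1 Preliminaries

**Notation and basic concepts.** Let $(X_t)_{t\ge0}$ be an irreducible discrete-time Markov chain on a set $V$ of $n$ states, with stationary distribution $\pi$. For $A\subseteq V$ put $\tau_A=\min\{t\ge 0:X_t\in A\}$, with $\tau_\emptyset=\infty$. Write $\tau_x=\tau_{\{x\}}$ and $\operatorname{cov}(A)=\max_{x\in A}\tau_x$. We fix a start $v$, and our goal is to estimate
$$F=\mathbb E_v\operatorname{cov}(V).$$
Probabilities and expectations without a subscript refer to this start. The worst-start cover time is $t_{\rm cov}=\max_w\mathbb E_w\operatorname{cov}(V)$.

An *$\alpha$-estimate* of a quantity $z$, where $\alpha\ge1$, is a number $\hat z$ with $\hat z\le z\le\alpha\hat z$. Reversible chains are exactly the random walks on undirected weighted graphs.

**Distance spaces.** The hitting time $H(x,y)=\mathbb E_x\tau_y$ is a quasi-metric, and the commute time $\kappa(x,y)=H(x,y)+H(y,x)$ is a metric. Let
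$$B(x,r)=\{y:\kappa(x,y)\le r\},\qquad R(x)=\{\kappa(x,y):y\ne x\}.$$

**Tours and local time.** For $x\in B\subseteq V$, a *tour of $B$ from $x$* runs the chain from $x$ until the first time at which it has visited all of $B$ and is at $x$. Visits made before the tour began are ignored. Let $C(x,r)$ be the expected length of a tour of $B(x,r)$ from $x$. It is non-decreasing in $r$, and is zero when the ball is $\{x\}$.

The *local time* of $y$ during an interval $[s,t)$ is the number of visits to $y$ in that interval, divided by $\pi(y)$.

**Lemma 1 (Aldous and Fill, Chapter 2).** *Start the chain at $x$, and let $T$ be a stopping time of finite mean with $X_T=x$. Then every state has expected local time $\mathbb E_xT$ during $[0,T)$. In particular, for $y\neq x$, the expected local time of $x$ during $[0,\tau_y)$ is $\kappa(x,y)$.*

**Worst-start estimates.** We use two published results.

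**Theorem 2 (Matthews, 1988).** *For every irreducible chain on $n$ states, $\max_{x,y}H(x,y)$ is a $(1+\ln n)$-estimate of $t_{\rm cov}$.*

**Theorem 3 (Ding, Lee and Peres, 2012, Theorem 1.15).** *There is an absolute constant $\alpha_0$ such that an $\alpha_0$-estimate of $t_{\rm cov}$ can be computed in deterministic polynomial time for every irreducible reversible chain.*

The *trace* of the chain on a nonempty set $B$ is obtained by deleting all times spent outside $B$. It is an irreducible chain on $B$, and it is reversible if the original chain is.

**Lemma 4.** *Let $B=B(x,r)$, and let $\hat t$ be an $\alpha$-estimate of the worst-start cover time of the trace on $B$. Then $\hat C(x,r)=\hat t/(2\pi(B))$ is a $4\alpha$-estimate of $C(x,r)$.*

*Proof.* Let $t'$ be the worst-start cover time of the trace, and let $c'$ be the expected length of its tour of $B$ from $x$. This length is the number of visits to $B$ during the corresponding tour of the original chain, excluding the final time. So $c'=\pi(B)C(x,r)$ by Lemma 1.

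Covering $B$ and then returning to $x$ gives $c'\le2t'$. A tour visits every $w\in B$ and ends at $x$, so the trace reaches $x$ from any $w$ in expected time at most $c'$. Hence $t'\le 2c'$. Together these give $\hat t/2\le c'\le2\alpha\hat t$. ∎

Throughout Section 2 we assume that $4\alpha$-estimates $\hat C(x,r)$ are given for all $x\in V$ and $r\in R(x)$. We put $K=12\alpha$.

## 2 Compression of hitting-time spaces and estimation

We first compress the state space to a directed line, and then estimate $F$ from that line.

### 2.1 Directional covering

**Definition 5.** *Write $x\preceq y$ if $H(x,y)\le\frac1{10}\kappa(x,y)$, or equivalently if $H(y,x)\ge\frac9{10}\kappa(x,y)$. Two states are* incomparable *if neither $x\preceq y$ nor $y\preceq x$. For $r>0$ let*
$$D(x,r)=\{y: x\preceq y,\ \kappa(x,y)\ge r\}.$$

Thus $D(x,r)$ consists of states lying far ahead of $x$, from which the return to $x$ is slow. The relation $\preceq$ is reflexive and antisymmetric.

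**Lemma 6.** *If $x\preceq y\preceq z$, then $H(z,x)\ge\frac25\big(\kappa(x,y)+\kappa(y,z)\big)$. Consequently, $\preceq$ is a linear order on any set of pairwise comparable states.*

*Proof.* By the triangle inequality,
$$\tfrac9{10}\kappa(y,z)\le H(z,y)\le H(z,x)+\tfrac1{10}\kappa(x,y),$$
$$\tfrac9{10}\kappa(x,y)\le H(y,x)\le \tfrac1{10}\kappa(y,z)+H(z,x).$$
Adding these proves the first claim. It gives $H(z,x)\ge\frac25\kappa(x,z)$, which excludes $z\preceq x$ unless $z=x$. So if $x$ and $z$ are comparable, then $x\preceq z$. ∎

Three things can prevent the neighborhood of $x$ from behaving like a line traversed in order. Some state may be incomparable with $x$, some ball around $x$ may be expensive to tour, or the walk may tend to run ahead before visiting $x$. We record the largest scale at which each occurs, with $\max\emptyset=0$:
$$
\begin{aligned}
r^{\rm inc}(x)&=\max\{\kappa(x,y): x,y\text{ incomparable}\},\\
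r^{\rm tour}(x)&=\max\{\hat C(x,r)/3: r\in R(x),\ \hat C(x,r)\ge3r\},\\
r^{\rm skip}(x)&=\max\{r\in R(x):\mathbb P_v(\tau_{D(x,r)}<\tau_x)>\tfrac12\}.
\end{aligned}
$$
The *radius* $\ell(x)$ is the largest of these three numbers.

**Lemma 7.** *For every state $x$:*

1. *$C(x,s)\le Ks$ for all $s\ge\ell(x)$.*
2. *If $\ell(x)>0$, then at least one of the following holds:*
   - (a) *$\mathbb E_w\operatorname{cov}(B(x,\ell(x)))\ge\ell(x)/10$ for every $w\in V$;*
   - (b) *$\mathbb P_v(\tau_{D(x,\ell(x))}<\tau_x)>\frac12$.*

*Proof.* For the first item, we may assume $B(x,s)\ne\{x\}$. Let $r$ be the largest element of $R(x)$ with $r\le s$. Either $\hat C(x,r)<3r$ or $\hat C(x,r)\le3r^{\rm tour}(x)$, so in both cases $\hat C(x,r)\le3s$. Hence $C(x,s)=C(x,r)\le12\alpha s$.

For the second item, write $\ell=\ell(x)$ and $B=B(x,\ell)$. If $\ell=r^{\rm skip}(x)$, then (b) holds by definition. If $\ell=r^{\rm inc}(x)$, then $B$ contains a state $y$ with $H(x,y)>\ell/10$ and $H(y,x)>\ell/10$. Whichever of $x,y$ is visited first, the walk must still reach the other, so (a) holds.

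Suppose finally that $\ell=r^{\rm tour}(x)$. Then $\hat C(x,r)=3\ell$ for some $r\le\ell$, and so $C(x,\ell)\ge3\ell$. For $w\in B$, one way to complete a tour is to walk to $w$, cover $B$, and return to $x$. Thus
$$3\ell\le \ell+\mathbb E_w\operatorname{cov}(B)+\ell,$$
which proves (a) for $w\in B$. For other $w$, apply the strong Markov property at $\tau_B$. ∎

Call a state of positive radius *slow* if (a) holds, and *skipped* otherwise.

Now scan the states in order of non-increasing radius. Make $x$ a *center* unless it lies in $B(x',10\ell(x'))$ for some center $x'$ already chosen.

**Lemma 8.** *The centers can be numbered $x_1,\dots,x_m$ so that the following hold, where $\ell_a=\ell(x_a)$, $\kappa_{ab}=\kappa(x_a,x_b)$ and $\tau_a=\tau_{x_a}$.*

1. *The balls $B_a=B(x_a,10\ell_a)$ cover $V$.*
2. *$\kappa_{ab}>10\max\{\ell_a,\ell_b\}$ for $a\ne b$.*
3. *$x_a\preceq x_b$ for $a\le b$.*
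4. *$\kappa_{bi}\le\frac52\kappa_{ai}$ for $a\le b\le i$.*
5. *The event $G_a=\{\tau_a<\tau_b\text{ for all }b>a\}$ has probability at least $\frac12$.*

*Proof.* The first two items follow from the selection rule and the order of the scan. By the second item, $\kappa_{ab}>r^{\rm inc}(x_a)$, so the centers are pairwise comparable. Lemma 6 supplies a numbering satisfying the third item. It also gives $\kappa_{ai}\ge H(x_i,x_a)\ge\frac25\kappa_{bi}$, which is the fourth.

The last item is trivial for $a=m$. For $a<m$ let $r=\min_{b>a}\kappa_{ab}$. All later centers lie in $D(x_a,r)$. Since $r\in R(x_a)$ and $r>r^{\rm skip}(x_a)$, this set is reached before $x_a$ with probability at most $\frac12$. ∎

### 2.2 Estimation via compression

Summing the costs of touring the balls and of moving between consecutive centers gives an upper bound on $F$. This bound can be wasteful, because a walk that is delayed at one center visits later centers in the meantime. The following two programs discount this overlap.

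Write $H_{ja}=H(x_j,x_a)$ and $p(j,i,a)=\mathbb P_{x_j}(\tau_i<\tau_a)$. Note that $p(j,a,a)=0$, and that $p(j,j,a)=1$ for $a\neq j$.

**Definition 9.** *Let*
$$\Phi_1=\max\Big\{\sum_{j<a}f_{ja}H_{ja}\ :\ f\ge0,\quad \sum_{j\le i}\sum_{a>j}f_{ja}\,p(j,i,a)\le1\ \text{ for all } i\Big\},$$
$$\Phi_2=\max\Big\{\sum_a\mu_a\ :\ 0\le\mu_a\le\ell_a\ \text{ for all } a,\quad \sum_{a<i}\frac{\mu_a}{\kappa_{ai}}\le1\ \text{ for all } i\Big\},$$
*and put $\Phi=H(v,x_1)+\Phi_1+\Phi_2$.*

Both programs are feasible and bounded. The first accounts for travel between centers, and the second for the work done near them. We begin by showing that neither exceeds $F$ by more than a constant factor.

**Lemma 10.** *$\Phi_1\le8F$.*

*Proof.* Let $f$ be optimal. For $j<a$, let $I_{ja}(t)$ be the indicator of $G_j\cap\{\tau_j\le t<\tau_a\}$, and put $Z_t=\sum_{j<a}f_{ja}I_{ja}(t)$. The event $G_j$ is determined at time $\tau_j$, and on it no later center has yet been visited. By the strong Markov property and Lemma 8(5),
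$$\mathbb E\sum_tZ_t=\sum_{j<a}f_{ja}\,\mathbb P(G_j)\,H_{ja}\ge\Phi_1/2.$$

Now take $j\le i$, $a>j$ and $b>i$, and let $A=G_j\cap G_i\cap\{\tau_i<\tau_a\}$. Then
$$\sum_tI_{ja}(t)I_{ib}(t)\le\mathbf 1_A\cdot(\tau_b-\tau_i).$$
On $G_j$ we have $\tau_j\le\tau_i$, so $A$ is determined at time $\tau_i$. The right side therefore has expectation $\mathbb P(A)H_{ib}$. The strong Markov property at $\tau_j$ gives $\mathbb P(A)\le p(j,i,a)$. Hence
$$\mathbb E\sum_tZ_t^2\le2\sum_{i<b}f_{ib}H_{ib}\sum_{j\le i}\sum_{a>j}f_{ja}\,p(j,i,a)\le2\Phi_1.$$
Since $Z_t=0$ for $t\ge\operatorname{cov}(V)$, the Cauchy–Schwarz inequality yields $(\Phi_1/2)^2\le F\cdot2\Phi_1$. ∎

The next proof uses the one-sided margin. A walk that moves far ahead while an earlier state is still unvisited must pay to come back.

**Lemma 11.** *$\Phi_2\le68F$.*

*Proof.* Let $\mu$ be optimal, and assume $\Phi_2>0$. We have
$$\sum_a\mu_a\sum_{i>a}\frac{\mu_i}{\kappa_{ai}}=\sum_i\mu_i\sum_{a<i}\frac{\mu_a}{\kappa_{ai}}\le\Phi_2 .$$
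By Markov's inequality, the set
$$S=\Big\{a:\mu_a>0,\ \sum_{i>a}\mu_i/\kappa_{ai}\le2\Big\}$$
satisfies $\sum_{a\in S}\mu_a\ge\Phi_2/2$. Every $a\in S$ has $\ell_a>0$, and we associate two sets with it:

- if $x_a$ is slow, then $W_a=Y_a=B(x_a,\ell_a)$;
- if $x_a$ is skipped, then $W_a=\{x_a\}$ and $Y_a=D(x_a,\ell_a)$.

The sets $W_a$ are disjoint by Lemma 8(2). If $x_a$ is slow then $|W_a|\ge2$, since covering $W_a$ from $x_a$ takes positive expected time.

Divide the walk into rounds as follows. Let $t_0=0$ and $a_1=\min S$. Given $a_k$, let $t_k=\operatorname{cov}(W_{a_k})$, and let $a_{k+1}$ be the least $a\in S$ with $\tau_{W_a}>t_k$. Stop if there is none. Round $k$ is the interval $[t_{k-1},t_k)$, and its *target* is $a_k$. The targets increase strictly, and no state of $W_{a_k}$ is visited before time $t_{k-1}$.

Let $T_k$ be the expected length of round $k$, conditioned on the history up to time $t_{k-1}$. Put $T_k=0$ if there is no such round. All rounds end by time $\operatorname{cov}(V)$, so
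$$\mathbb E\sum_kT_k\le F. \tag{1}$$
Say that round $k$ *catches* $i\in S$ if $a_k\le i$ and the walk is in $Y_i$ at some time during the round.

*Every $i\in S$ is caught with probability at least $\frac12$.* Let $\sigma=\tau_{Y_i}$, and consider the event that
$$\sigma\le\tau_{W_i}\quad\text{and}\quad\sigma<\operatorname{cov}(W_i).$$
It always occurs if $x_i$ is slow. If $x_i$ is skipped, it has probability more than $\frac12$ by Lemma 7(2). On this event, take the last round $k$ with $a_k\le i$ and $t_{k-1}\le\sigma$; the first round qualifies.

Suppose that $t_k\le\sigma$. Then $a_k\ne i$, so $X_{t_k}\in W_{a_k}$ lies outside $W_i$. Since $t_k\le\sigma\le\tau_{W_i}$, it follows that $t_k<\tau_{W_i}$. So there is a round $k+1$ with $a_{k+1}\le i$, contrary to the choice of $k$. Thus $\sigma$ lies in round $k$, which catches $i$.

*A round catches little mass.* Condition on the history up to the start of round $k$, and let $a$ be its target. If the walk is at $y$ during the round, then some $u\in W_a$ is still unvisited. The expected remaining length of the round is then at least
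$$H(y,u)\ge H(y,x_a)-\ell_a .$$

Let $i>a$ and $y\in Y_i$. If $x_i$ is slow, then $H(y,x_a)\ge H(x_i,x_a)-\ell_i\ge\frac45\kappa_{ai}$. If $x_i$ is skipped, then $x_a\preceq x_i\preceq y$, and Lemma 6 gives $H(y,x_a)\ge\frac25\kappa_{ai}$. As $\ell_a<\kappa_{ai}/10$, the expected remaining length is at least $\frac3{10}\kappa_{ai}$ in both cases. Apply this at the first visit to $Y_i$ during the round. It shows that the round catches $i$ with probability at most $\frac{10}{3}T_k/\kappa_{ai}$.

The round catches $a$ itself with probability at most $10T_k/\ell_a$. Indeed, if $x_a$ is slow, this bound is at least $1$. If $x_a$ is skipped, then from any $y\in Y_a$ the expected remaining length is $H(y,x_a)\ge\frac9{10}\ell_a$, and we argue as before.

Since $\mu_a\le\ell_a$ and $a\in S$, the expected $\mu$-mass caught by the round is at most $(10+\frac{20}3)T_k\le17T_k$. Summing over the rounds and using (1), we obtain
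$$\Phi_2/4\le\tfrac12\sum_{i\in S}\mu_i\le17F. \qquad ∎$$

For the upper bound we divide the walk in a different way, into *stages*. First wait until the walk reaches $x_1$. The first stage has target $1$ and consists of a tour of $B_1$ from $x_1$.

Suppose that a stage with target $j$ has just ended at $x_j$. If every state has been visited, stop. Otherwise let $a$ be the least index for which $B_a$ contains an unvisited state. The next stage has target $a$. It consists of a *leg*, which lasts until the walk reaches $x_a$, followed by a tour of $B_a$ from $x_a$. We regard stages as half-open time intervals. Their targets increase strictly.

Let $g_a$ be the probability that $a$ is a target. Let $f_{ja}$ be the probability that $j$ and $a$ are consecutive targets. Put $C_a=C(x_a,10\ell_a)$, so that $C_a\le10K\ell_a$ by Lemma 7(1). When the last stage ends, $V$ has been covered. Therefore
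$$F\le H(v,x_1)+\sum_{j<a}f_{ja}H_{ja}+\sum_ag_aC_a. \tag{2}$$

To turn these quantities into feasible solutions of the two programs, we bound how often a center is visited during the stages of earlier targets.

**Lemma 12.** *For every $i$,*
$$\sum_{j<a<i}f_{ja}\,p(j,i,a)+\sum_{a<i}\frac{g_aC_a}{\kappa_{ai}}\le33K+1 .$$

*Proof.* Call a time $t$ *active* if it lies in a stage whose target $a(t)$ is less than $i$. The active times form an interval. Let
$$Q=\sum_{t\text{ active}}\frac{\mathbf 1[X_t=x_i]}{\pi(x_i)\,\kappa_{a(t)i}} .$$
By Lemma 1, the expected local time of $x_i$ is $p(j,i,a)\kappa_{ai}$ during a leg from $x_j$ to $x_a$, and is $C_a$ during a tour of $B_a$. So the left side of the lemma equals $\mathbb EQ$.

We track two distances from $x_i$. For active $t$, let $\rho_t$ be the minimum of $\kappa_{ai}$ over the targets $a$ of the current and all earlier stages. Let
$$s_t=\max\Big\{\ell_i,\ \min\{\kappa(x_i,u):u\ne x_i,\ \tau_u>t\}\Big\},$$
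with $\min\emptyset=\infty$. Both are positive and are determined by the history up to time $t$. As $t$ grows, $\rho_t$ does not increase and $s_t$ does not decrease.

Round $\rho_t$ down to an integer power of two $\bar\rho_t$, and round $s_t$ up to an integer power of two $\bar s_t$, leaving $\infty$ unchanged. The ratio $q_t=\bar s_t/\bar\rho_t$ is non-decreasing. While it keeps a finite value, both $\bar s_t$ and $\bar\rho_t$ are constant.

Suppose that a stage other than the first begins at time $t$, with target $a<i$. Then $B_a$ contains an unvisited state $u$. By Lemma 8(2) we have $u\ne x_i$, $\kappa(x_i,u)\le2\kappa_{ai}$ and $\ell_i\le\kappa_{ai}$. By Lemma 8(4), $\kappa_{ai}\le\frac52\rho_t$. So $s_t\le5\rho_t$ and $q_t<20$, which means that $q_t\le16$. Since $q_t$ is non-decreasing, all active times with $q_t>16$ lie in a single stage.

*Times with $q_t\le16$.* Fix a power of two $q\le16$. Let $\sigma$ be the first active time with $q_\sigma=q$ and $X_\sigma=x_i$, if there is one. This is a stopping time. Consider the tour of $B(x_i,\bar s_\sigma)$ that begins at time $\sigma$. From the moment it ends, every active time $t$ has $s_t>\bar s_\sigma$, and hence $q_t>q$. So all visits to $x_i$ at active times with $q_t=q$ occur during this tour.

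By Lemmas 1 and 7(1), the conditional expectation of the local time of $x_i$ during the tour is $C(x_i,\bar s_\sigma)\le K\bar s_\sigma$. At each of the visits in question, $\kappa_{a(t)i}\ge\bar\rho_\sigma$. So the active times with $q_t=q$ contribute at most $Kq$ to $\mathbb EQ$. Summing over all powers of two $q\le16$ gives at most $32K$.

*Times with $q_t>16$.* Let $\sigma$ be the first such active time with $X_\sigma=x_i$, if there is one, and let $a=a(\sigma)$. The current stage is over, at the latest, once the walk has gone on to $x_a$ and then completed a fresh tour of $B_a$. The expected local time of $x_i$ from $\sigma$ until then is
$$\kappa_{ai}+C_a\le\kappa_{ai}+10K\ell_a\le(1+K)\kappa_{ai}.$$
These times therefore contribute at most $K+1$ to $\mathbb EQ$. ∎

We can now compare $F$ and $\Phi$.

**Theorem 13.** *For every irreducible chain and every start $v$,*
$$\frac{\Phi}{77}\le\mathbb E_v\operatorname{cov}(V)\le408\,\alpha\,\Phi .$$

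*Proof.* The first inequality follows from Lemmas 10 and 11, together with $H(v,x_1)\le F$.

For the second, fix $i$. At most one pair of consecutive targets $j,a$ satisfies $j\le i<a$, so $\sum_{j\le i<a}f_{ja}\le1$. Since $p(j,i,i)=0$, Lemma 12 gives
$$\sum_{j\le i}\sum_{a>j}f_{ja}\,p(j,i,a)\le33K+2\le34K .$$
So $f/(34K)$ is feasible for the first program. By Lemma 12 and the bound $C_a\le10K\ell_a$, the numbers $\mu_a=g_aC_a/(34K)$ are feasible for the second. Now (2) yields
$$F\le H(v,x_1)+34K(\Phi_1+\Phi_2)\le408\,\alpha\,\Phi. \qquad ∎$$

## 3 Computational complexity and algorithms

The rounds and stages above serve only in the analysis. The algorithm computes the cover and the value $\Phi$.

> **Algorithm 1: Cover time from a prescribed start**
>
> **Data:** An irreducible rational transition matrix, a state $v$, and a routine that returns $\alpha$-estimates of worst-start cover times.
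>
> **Result:** An $O(\alpha)$-estimate of $\mathbb E_v\operatorname{cov}(V)$.
>
> 1. Compute $\pi$, $H$ and $\kappa$.
> 2. For each $x\in V$ and $r\in R(x)$, compute $\hat C(x,r)$ by Lemma 4, and compute $\mathbb P_v(\tau_{D(x,r)}<\tau_x)$.
> 3. Compute the radii $\ell(x)$, select the centers, and sort them by $\preceq$.
> 4. Compute the probabilities $p(j,i,a)$, and solve the two programs of Definition 9.
> 5. Return $\Phi/77$.

**Theorem 14.** *Let $\mathcal C$ be a class of irreducible chains that is closed under taking traces, and let $\alpha(n)\ge1$ be non-decreasing. Suppose that an $\alpha(n)$-estimate of $t_{\rm cov}$ can be computed in deterministic polynomial time for $n$-state chains in $\mathcal C$. Then, for such a chain and any state $v$, Algorithm 1 computes an $O(\alpha(n))$-estimate of $\mathbb E_v\operatorname{cov}(V)$ in deterministic polynomial time.*

*Proof.* Every trace lies in $\mathcal C$ and has at most $n$ states. The approximation factor therefore follows from Lemma 4 and Theorem 13.

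The stationary distribution, hitting times, hitting probabilities and transition matrices of traces are solutions of rational linear systems of polynomial size. So they have polynomial bit length and can be computed exactly in polynomial time. The routine is called at most $n^2$ times. Each of the two linear programs has $O(n^2)$ variables and constraints, and can be solved in polynomial time. ∎

Reversible chains are closed under traces, and so are irreducible chains. Theorems 3 and 2 now give our main result.

**Corollary 15.** *Given an irreducible Markov chain on $n$ states and a state $v$, the expected cover time from $v$ can be approximated in deterministic polynomial time*

1. *within an absolute constant factor if the chain is reversible, and in particular for the random walk on any connected weighted graph;*
2. *within a factor of $O(\log n)$ in general.*

By running the algorithm from every state, we obtain the same factors for the minimum cover time $\min_v\mathbb E_v\operatorname{cov}(V)$, and for the cover time from any given initial distribution. We do not obtain a constant factor for non-reversible chains. The logarithm in the second item comes entirely from Theorem 2, and any improvement for the worst start carries over through Theorem 14.

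## 4 Estimation by symmetrization

For reversible chains, the worst-start cover time is determined up to a constant factor by the metric $\kappa$ (Ding, Lee and Peres, 2012). Gottlieb and Ozeri (2019) consider three ways to symmetrize a quasi-metric: the sum, the maximum and the minimum of the two directions. For a prescribed start, even all three together are not enough.

**Lemma 16.** *For every $M>1$ there are two reversible chains on the same states, with the same start, for which the three symmetrizations of $H$ agree while the cover times differ by a factor of $M$.*

*Proof.* Take two states $x,y$. In the first chain, $x$ always moves to $y$, while $y$ moves to $x$ with probability $1/M$ and otherwise stays. Then $H(x,y)=1$ and $H(y,x)=M$. In the second chain the roles of $x$ and $y$ are exchanged. Both chains are reversible, and every symmetric function of the two hitting times has the same value in both. The expected cover times from $x$ are $1$ and $M$. ∎

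Algorithm 1 accordingly uses the symmetric distance $\kappa$ to measure the size of a ball, and uses the direction of $H$ to choose the radii and order the centers.

## References

R. Aghazadeh. How hard is it to compute cover time? arXiv:2610.38998, 2026.

D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph.

I. Benjamini, R. Pemantle and Y. Peres. Martin capacity for Markov chains. *Annals of Probability* 23, 1995.

E. Chlamtac and U. Feige. Improved approximation of the minimum cover time. *Theoretical Computer Science* 341:22–38, 2005.

D. Coppersmith, P. Tetali and P. Winkler. Collisions among random walks on a graph. *SIAM Journal on Discrete Mathematics* 6, 1993.

J. Ding, J. R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. *Annals of Mathematics* 175, 2012. Theorem numbering follows arXiv:1004.4371.

U. Feige and Y. Rabinovich. Deterministic approximation of the cover time. *Random Structures and Algorithms* 23:1–22, 2003. Preliminary version in ISTCS 1996.

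U. Feige and O. Zeitouni. Deterministic approximation for the cover time of trees. arXiv:0909.2005, 2009.

L.-A. Gottlieb and S. Ozeri. Classification in asymmetric spaces via sample compression. arXiv:1909.09969, 2019.

J. Kahn, J. H. Kim, L. Lovász and V. H. Vu. The cover time, the blanket time, and the Matthews bound. In *FOCS*, pages 467–475, 2000.

P. Matthews. Covering problems for Markov chains. *Annals of Probability* 16, 1988.
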